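# A Quasi-Polynomial-Time Approximation Scheme for Cooperative Cache Placement in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the caches of a network are to be filled with copies of unit-size objects so as to minimize the average distance from a request to the nearest copy of its object. Korupolu, Plaxton, and Rajaraman solved this placement problem exactly when the distances form an ultrametric. For geometric networks with many caches and many objects, only constant-factor approximations appear to be known. Our main result is a randomized $(1+\varepsilon)$-approximation algorithm for every metric of fixed doubling dimension. It respects all capacities, allows any number of caches and objects, and runs in quasi-polynomial time for fixed $\varepsilon$. In fixed dimension, polynomial time suffices if the metric is within a constant factor of an ultrametric, or if each node may store a constant number of additional copies. In contrast, the problem is APX-hard on stars, whose dimension is unbounded.

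## 1 Introduction

When caches serve one another's requests, the contents of each cache should be chosen with the others in mind. A further copy of a popular object shortens many accesses, but it displaces some other object, which must then be stored elsewhere. Balancing these effects is the placement problem of cooperative caching.

Korupolu, Plaxton, and Rajaraman [12] showed that an optimal placement can be computed by minimum-cost flow if the network is a hierarchy, that is, an ultrametric. Their aim was near-optimal placement in wide-area networks, of which a hierarchy is only a coarse model. All sibling clusters of a hierarchy are equally far apart, so it cannot accurately represent even a row of caches along a line. Later work obtained constant-factor approximations for arbitrary metrics, where the problem is APX-hard [4].

This paper asks whether one can come arbitrarily close to the optimum in networks with geometric distances. We consider metrics of bounded doubling dimension, which include all point sets in normed spaces of fixed dimension.

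### 1.1 The problem

We are given a metric on $n$ nodes, a cache size for each node, a set $\Psi$ of unit-size objects, and the frequency with which each node accesses each object. An access costs the distance to the nearest copy of the object, or a fixed penalty if there is no copy. We seek a placement of minimum total cost. This is the problem of [12] without the restriction to hierarchies. In particular, there are no storage costs. Section 2 gives the formal definition.

The problem contains $k$-median as a limiting case. To see this, take unit caches, one object of interest, $n-k$ further objects with tiny frequencies, and a huge penalty. In general there is one median problem for each object, and these problems compete for space at every node.

### 1.2 Our results

Fix $\varepsilon>0$ and a bound $\delta$ on the doubling dimension, and let $N$ denote the length of the input. Our main result, Theorem 5.2, is an algorithm that runs in time $N^{O((\log n)^{O(\delta)})}$ and returns a feasible placement whose expected cost is at most $1+\varepsilon$ times optimal. No assumption is made about the number of objects, the cache sizes, the frequencies, or the spread of the distances.

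For fixed $\varepsilon$ and $\delta$, we obtain the same cost guarantee in polynomial time in two settings. In Theorem 5.1, the metric is within a constant factor of an ultrametric and the capacities are respected. In Theorem 7.1, the metric is any doubling metric, and each node may exceed its capacity by a constant that depends only on $\varepsilon$ and $\delta$. Section 3 shows that the problem is APX-hard on stars. Thus, unless P = NP, the exact algorithm of [12] cannot be extended from ultrametrics to trees.

The main obstacle is the number of objects. A geometric dynamic program records how each object is served across the boundary of a cluster, and this takes a table of size exponential in $|\Psi|$. We show that the identities of the objects need not be recorded at all.

We build the set of copies of each object by a sequence of edits. Each edit deletes a few nearby copies and requests a few new ones. We maintain an invariant under which the cost of an edit can be bounded accurately without knowing which other edits were chosen. The edits then interact only through the *number* of slots that they request and release in each region of the network. Section 4 describes this reduction, Section 5 analyzes it, and Section 6 proves the main technical lemma.

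Our constants grow very rapidly with $1/\varepsilon$, and the algorithms are not practical. We do not obtain polynomial time with exact capacities for all doubling metrics.

### 1.3 Related work

Leff, Wolf, and Yu [14] solved the placement problem for a single-level hierarchy, and [12] solved it for all hierarchies. Angel et al. [1] gave optimal algorithms for networks with a constant number of clients. For arbitrary metrics, where the problem is called data placement, Baev and Rajaraman [4] obtained the first constant factor. The factor was lowered to 10 by Baev, Rajaraman, and Swamy [5], to 8 by Swamy [17], and to about 7.081 by Krishnaswamy, Li, and Sandeep [13]. A recent preprint of Etesami [11] gives $1+2e$. We know of no earlier approximation scheme for the line or the plane with unbounded numbers of caches and objects.

Approximation schemes are known when there is only one type of facility. For $k$-median, see Arora, Raghavan, and Rao [2], Talwar [18], and Cohen-Addad, Feldmann, and Saulpic [10]. Cohen-Addad [9] gives a quasi-polynomial scheme for capacitated clustering in doubling metrics. There the capacities limit the number of clients of a facility.

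We use several known tools. The radii and the greedy selection of Section 4.1 are those of Mettu and Plaxton [15], in a form close to that of Bădoiu et al. [3]. The random choice of levels is a shifting argument in the style of Baker [6]. The random partitions follow Bartal [7] and Talwar [18], and the rounding in Section 7 follows Beck and Fiala [8]. Assigning a copy to a region before assigning it to a node adapts the non-concrete placements of [12].

## 2 Preliminaries

### 2.1 Networks

A *network* is a finite metric space $(V,d)$ with $n\ge2$ nodes. We write $B(v,r)$ for the closed ball of radius $r$ about $v$, and $d(v,S)$ for the distance from $v$ to a set $S$, with $d(v,\emptyset)=\infty$.

The network has *doubling dimension* at most $\delta$ iff every ball is covered by $2^\delta$ balls of half its radius. In that case, a ball of radius $R\ge r$ contains at most $(8R/r)^\delta$ nodes at pairwise distance at least $r$. We use this packing bound without further comment.

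For $\alpha\ge1$, a network is *$\alpha$-hierarchical* iff the following holds for every $r>0$: each connected component of the graph joining nodes at distance at most $r$ has diameter at most $\alpha r$. This is the case whenever $\mu\le d\le\alpha\mu$ for some ultrametric $\mu$.

Our algorithms are given $\delta\ge1$ and $\varepsilon$. From now on, the constants hidden in $O(\cdot)$ depend only on $\delta$, and $O(\delta)$ denotes an absolute constant times $\delta$. A quantity is *bounded* iff it is at most a function of $\delta$ and $\varepsilon$. We assume that $\varepsilon$ is sufficiently small in terms of $\delta$. It suffices to prove ratios of the form $1+O(\varepsilon)$.

### 2.2 The placement problem

An instance consists of a network, an integer $size(u)\ge0$ for each node $u$, a set $\Psi$ of objects, frequencies $w_\psi(u)\ge0$, and a penalty no smaller than the diameter. All numbers are rational. We discard objects that are never accessed, and we assume that $size(u)\le|\Psi|$. We regard node $u$ as having $size(u)$ *slots*.

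To remove the penalty from the notation, we add a node of size $|\Psi|$ that issues no accesses and whose distance from every other node equals the penalty. This increases the doubling dimension by at most one, and an $\alpha$-hierarchical network remains $\alpha$-hierarchical.

A *placement* now assigns a nonempty set $S_\psi\subseteq V$ to each object $\psi$. It is *feasible* iff each node $u$ belongs to at most $size(u)$ of these sets. Its cost is $\sum_\psi cost_\psi(S_\psi)$, where
$$cost_\psi(S)=\sum_{v\in V}w_\psi(v)\,d(v,S).$$
We write $OPT$ for the minimum cost of a feasible placement.

### 2.3 Regions and random partitions

Let $V_i=V$ for all sufficiently small integers $i$. For larger $i$, let $V_i$ be a maximal subset of $V_{i-1}$ with pairwise distances greater than $2^i$. The *parent* of a node of $V_{i-1}$ is a nearest node of $V_i$. Every node is then within distance $2^{i+1}$ of its ancestor in $V_i$.

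A *site* is a pair $(x,i)$ with $x\in V_i$. We call $x$ its *center* and $i$ its *height*. The *cell* of $(x,i)$ is the set of nodes whose ancestor in $V_i$ is $x$. The *region* of $(x,i)$ is the union of the cells of all sites $(y,i)$ with $d(x,y)\le5\cdot2^i$. In set relations, a site stands for its region.

For $r>0$, let $Q(v,r)$ denote the site $(x,i)$ such that $r\le2^i<2r$ and $x$ is the ancestor of $v$ in $V_i$. The next lemma follows from the triangle inequality.

**Lemma 2.1** *The region of $(x,i)$ contains $B(x,3\cdot2^i)$ and is contained in $B(x,7\cdot2^i)$. Furthermore, $B(v,r)\subseteq Q(v,r)\subseteq B(v,18r)$.* ■

**Lemma 2.2** *For any $r>0$, one can sample a partition of $V$ into parts of diameter at most $6r$ with the following properties. A set of diameter at most $8r$ meets $2^{O(\delta)}$ parts. Two nodes $u$ and $v$ are separated with probability $O(d(u,v)/r)$, and are never separated if $d(u,v)\le r/n$.*

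**Proof:** Set all distances of at most $r/n$ to zero, and let $\tilde d$ be the resulting shortest-path pseudometric. Then $d-r\le\tilde d\le d$. Fix an ordered maximal set of centers at pairwise $d$-distance greater than $r$, and choose $R$ uniformly from $[r,2r]$. Assign each node $v$ to the first center $x$ with $\tilde d(v,x)\le R$.

Each node is within distance $3r$ of its center, which gives the first two claims. Nodes $u$ and $v$ are separated only if $R$ falls between $\tilde d(u,x)$ and $\tilde d(v,x)$ for one of the $O(1)$ centers $x$ within distance $3r$ of $u$ or $v$. This has probability $O(\tilde d(u,v)/r)$, and it is impossible if $\tilde d(u,v)=0$. ■

## 3 A lower bound for stars

Petrank [16] showed that there are constants $\beta$ and $\gamma>0$ for which the following problem is NP-hard. The input is an instance of 3-dimensional matching with $3q$ elements and $m\ge q$ triples, in which each element lies in at most $\beta$ triples. The task is to distinguish the case in which there are $q$ disjoint triples from the case in which there are at most $(1-\gamma)q$.

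**Theorem 3.1** *The placement problem is NP-hard to approximate within some constant factor greater than 1, even on stars with unit edges and frequencies in $\{0,1\}$.*

**Proof:** Create a leaf of size 1 for each element and a center of size $m-q$, and set the penalty to 2. Each triple is an object that is accessed with frequency 1 from each of its three elements. An access costs 0 if its leaf holds the object. Otherwise it costs 1 if the center holds the object, and 2 if not.

If there are $q$ disjoint triples, we store them at their leaves and store the other objects at the center. The cost is $3(m-q)\le3\beta q$.

In any placement, at least $3(m-q)$ accesses have positive cost, and at least $q$ objects are absent from the center. The objects whose three accesses all cost 0 are disjoint triples. Hence, in the second case, at least $\gamma q$ accesses cost 2, and the total is at least $3(m-q)+\gamma q$. ■

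A star is 2-hierarchical, so closeness to a hierarchy does not by itself yield an approximation scheme.

## 4 A reduction to local edits

In this section we replace each object by a collection of small menus of edits. We fix one object and omit the subscript $\psi$. We write $w(U)$ for the total frequency of a set $U$ of nodes.

### 4.1 Anchors

For $\lambda>0$, define the *radius* of a node $v$ as
$$\rho_\lambda(v)=\min\{r>0:\ r\cdot w(B(v,r))\ge\lambda\}.$$
The definition implies that, for $\tau\ge1$,
$$\rho_\lambda(u)\le\rho_\lambda(v)+d(u,v),\qquad \rho_\lambda(v)\le\rho_{\tau\lambda}(v)\le\tau\rho_\lambda(v).\tag{1}$$
In this subsection we fix $\lambda$ and write $\rho$ for $\rho_\lambda$.

Scan the nodes in nondecreasing order of radius, and make $v$ an *anchor* unless an earlier anchor lies within distance $1000\rho(v)$ of $v$. Two properties are immediate.

- **Covering.** For every node $v$ there is an anchor $c$ with $\rho(c)\le\rho(v)$ and $d(v,c)\le1000\rho(v)$.
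- **Separation.** Distinct anchors $c$ and $c'$ satisfy $d(c,c')>1000\max(\rho(c),\rho(c'))$.

Let $a(v)$ be an anchor nearest to $v$. By covering and (1),
$$d(v,a(v))\le1000\rho(v),\qquad \rho(a(v))\le1001\rho(v).\tag{2}$$
By separation, $a(v)=c$ whenever $d(v,c)\le500\rho(c)$. The *weight* $W(c)$ of an anchor $c$ is the total frequency of the nodes $v$ with $a(v)=c$.

We say that $v$ is *near* a node $x$ iff $d(v,x)\le10^9\rho(v)$. This relation is not symmetric. The constant is simply chosen large enough for every use below.

**Lemma 4.1** *Let $U$ be the set of nodes near $x$. Then $w(U)=O(\lambda/\rho(x))$. If $x$ is an anchor, then $\lambda\le W(x)\rho(x)=O(\lambda)$, and for every $D\ge0$,*
$$\sum_{v\in U}w(v)\min(\rho(v),D)=O\big(\varepsilon W(x)D+\lambda/\varepsilon\big).$$

**Proof:** By (1), every $v$ in $U$ has $\rho(v)=\Omega(\rho(x))$. For a power of two $s$, consider the nodes of $U$ with $s\le\rho(v)<2s$. They lie in a ball of radius $O(s)$, so they are covered by $O(1)$ balls of radius $s/2$ centered at such nodes. By the definition of the radius, each of these balls has frequency less than $2\lambda/s$. Summing over $s=\Omega(\rho(x))$ gives the first claim.

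Let $x$ be an anchor. The nodes $v$ with $a(v)=x$ include $B(x,\rho(x))$, and by (2) they belong to $U$. This gives the second claim.

Finally, $\min(2s,D)\le\sqrt{2sD}$, so the displayed sum is $O(\lambda\sqrt{D/\rho(x)})$. This is $O(\sqrt{\lambda W(x)D})$, and $\sqrt{\lambda W(x)D}\le\varepsilon W(x)D+\lambda/\varepsilon$. ■

The *home* of an anchor $c$ is the site $H(c)=Q(c,10\rho(c))$. Thus
$$B(c,10\rho(c))\subseteq H(c)\subseteq B(c,180\rho(c)).\tag{3}$$
Distinct anchors have disjoint homes, and $a(v)=c$ for all $v$ in $H(c)$.

### 4.2 Levels and groups

Let $k=\lceil\varepsilon^{-3}\rceil$ and $\tau=2^k$. Let $\lambda_*$ be the largest power of two such that $1000\lambda_*/w(v)$ is less than the minimum distance between nodes whenever $w(v)>0$. Choose $j$ uniformly from $\{0,\dots,k-1\}$, and set
$$\lambda_b=2^{-j}\tau^b\lambda_*,\qquad 0\le b\le L,$$
where $L$ is the least index such that $\lambda_L$ is at least $w(V)$ times the diameter. Note that $L$ is polynomial in $N$.

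Let $\rho_b$, $A_b$, and $a_b$ denote the radius function, the set of anchors, and the nearest-anchor map for $\lambda_b$. We call $b$ the *level*. Anchors of different levels are regarded as distinct. For an anchor $c$, the quantities $\rho(c)$, $W(c)$, and $H(c)$ refer to its own level.

The anchors of level 0 are exactly the nodes of positive frequency, and their homes are singletons. At level $L$, every radius is at least the diameter.

**Lemma 4.2** *For every $p$ in $A_{b+1}$ there is an anchor $\pi(p)$ in $A_b$ such that*
$$d(p,\pi(p))\le2\rho(p),\qquad \frac{\rho(p)}{1001\tau}\le\rho(\pi(p))\le\frac{\rho(p)}{1000}.$$
*In particular, $H(\pi(p))\subseteq H(p)$, and $\pi$ is injective.*

**Proof:** Let $r=\rho(p)$. Cover $B(p,r)$ by $O(1)$ balls of radius $r/1000$ with centers in $B(p,r)$. One of them, with center $v$, has frequency $\Omega(\tau\lambda_b/r)$. Since $\tau$ is large, $\rho_b(v)\le r/1000$.

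Let $\pi(p)$ be the anchor of level $b$ that the covering property provides for $v$. This gives both upper bounds. Since $a_{b+1}(\pi(p))=p$, the lower bound follows from (2) and (1). The last two claims follow from (3) and the disjointness of homes. ■

For each $b<L$, we partition $A_b$ at random into *groups*. First, cut the integers into intervals of length $\tau^2$, using a uniformly random offset. Classify each anchor $c$ by the interval that contains $\lfloor\log_2\rho(c)\rfloor$. Then split each class by the partition of Lemma 2.2, taking $r$ to be $\tau^4$ times the largest radius in the class. We write $r_G$ for the smallest radius in a group $G$.

**Lemma 4.3** *Every group $G$ has bounded size, and its radii and its diameter are bounded multiples of $r_G$. If $c$ and $c'$ in $A_b$ have radii within a factor of $\tau^2$ and $d(c,c')\le\tau^3\rho(c)$, then they fall in different groups with probability $O(1/\tau)$.*

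**Proof:** The radii in a class differ by a factor of at most $2^{\tau^2}$. This bounds the radii and the diameter, and separation then bounds the size. The anchors $c$ and $c'$ fall in different classes with probability $O(k/\tau^2)$. If they fall in the same class, Lemma 2.2 separates them with probability $O(1/\tau)$. ■

### 4.3 Edits and plans

We start with a copy at every node of positive frequency and edit the set of copies one level at a time. The invariant is that, before level $b$ is processed, the home of every anchor in $A_b$ contains a copy.

Let $G$ be a group of level $b$. Its *candidate sites* are

- the sites $Q(v,r_G)$ such that $d(v,c)\le\tau^2\rho(c)$ for some $c$ in $G$, and
- the homes $H(p)$ of the anchors $p$ in $A_{b+1}$ with $\pi(p)\in G$.

An *edit* for $G$ is a pair $(E,T)$, where $E\subseteq G$ and $T$ is a multiset of at most $2|G|$ candidate sites. We require that whenever $\pi(p)\in E$, some member of $T$ is contained in $H(p)$. The edit makes one *release* of the site $H(c)$ for each $c$ in $E$, and one *request* for each member of $T$.

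For $c$ in $E$, let $D(c)$ be the least $D$ such that $B(c,D)$ contains a member of $T$ or the home of some anchor in $A_{b+1}$. The *charge* of the edit is
$$\sum_{c\in E}\big(W(c)D(c)+\lambda_b/\varepsilon^2\big).$$
The charge does not depend on the edit chosen for any other group.

The following lemma is immediate from Lemmas 4.2 and 4.3.

**Lemma 4.4** *A group $G$ has a bounded number of edits, each with a bounded number of requests and releases. The heights of the sites involved differ from $\log_2r_G$ by a bounded amount, and their centers lie within a bounded multiple of $r_G$ from $G$.* ■

We carry out this construction for every object, using the same sites throughout. A *plan* chooses one edit for every group of every object. Its charge is the sum of the charges of its edits. Its releases are those of its edits. Its requests are those of its edits, together with one *initial request* for the home of each level-0 anchor of each object.

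A plan is *feasible* iff its requests can be matched to distinct slots and releases in such a way that each request receives either a slot in its region or a release of the same site. A request may be matched to a release that belongs to a different object. Thus feasibility depends only on the number of requests minus the number of releases at each site.

## 5 Analysis of the reduction

We first show that a feasible plan yields a placement of nearly the same cost. We then state the converse, and show how to compute a plan of minimum charge.

### 5.1 Cost comparison: placement versus plan

**Lemma 5.1** *Given a feasible plan, one can compute in polynomial time a feasible placement whose cost is at most $1+O(\varepsilon)$ times the charge of the plan. The same holds if a request may be matched to a release of any site with the same region.*

**Proof:** We regard each request as a copy that is to be stored somewhere in its region. For each object we define sets of copies $X_0,\dots,X_L$. Every anchor $c$ in $A_b$ has a *holder* in $X_b$, which is a copy whose region is contained in $H(c)$. Since homes are disjoint, distinct anchors of $A_b$ have distinct holders.

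The set $X_0$ consists of the initial requests. Let $E_b$ be the set of anchors released at level $b$. We obtain $X_{b+1}$ from $X_b$ by deleting the holders of the anchors in $E_b$ and adding the requests made at level $b$. An anchor $p$ in $A_{b+1}$ inherits the holder of $\pi(p)$ if $\pi(p)\notin E_b$. Otherwise, the definition of an edit provides a new holder.

We first find slots for the copies in the sets $X_L$. Each release deletes one copy, whose region is contained in the region of the release, and distinct releases delete distinct copies. Start from a surviving copy. If it is matched to a release, pass to the copy deleted by that release, and repeat. Every copy is reached in one step from at most one other copy, and a surviving copy is reached from none. Hence these chains are disjoint, and each ends at a slot. Regions can only shrink along a chain, so this slot lies in the region of the surviving copy. Storing each surviving copy in its slot gives a feasible placement.

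We now bound the cost for one object. Give each deleted copy an arbitrary location in its region, so that $cost(X_b)$ is defined. Note that $cost(X_0)=0$. Fix a level $b$, and write $\rho$ and $a$ for $\rho_b$ and $a_b$. The set $X_{b+1}$ has a copy within distance $D(c)$ of each $c$ in $E_b$, and within distance $180\rho(c)$ of every other $c$ in $A_b$.

The distance of a node $v$ can increase only if its nearest copy $x$ in $X_b$ is the holder of some $c$ in $E_b$. Consider such a node. By covering and (3), $d(v,x)\le1180\rho(v)$. Since $a(x)=c$, (2) and (1) give
$$\rho(c)\le1001\rho(x)\le1001\cdot1181\rho(v).$$
Hence $v$ is near $c$. Furthermore,
$$d(v,a(v))\le d(v,c)\le d(v,X_b)+180\rho(c).$$
It follows that the distance of $v$ increases by at most $180\rho(c)+\Delta(v)$, where
$$\Delta(v)=\begin{cases}D(a(v))&\text{if }a(v)\in E_b,\\ \min\big(D(c),\,180\rho(a(v))\big)&\text{otherwise.}\end{cases}$$

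We sum these increases, weighted by frequency. By Lemma 4.1, the terms $180\rho(c)$ contribute $O(\lambda_b)$ for each $c$ in $E_b$. The first case of $\Delta$ contributes at most $\sum_{c\in E_b}W(c)D(c)$ in all. By (2) and Lemma 4.1, the second case contributes $O(\varepsilon W(c)D(c)+\lambda_b/\varepsilon)$ for each $c$ in $E_b$.

Thus $cost(X_{b+1})-cost(X_b)$ is at most $1+O(\varepsilon)$ times the charge of the edits at level $b$. Summing over the levels and the objects completes the proof. ■

### 5.2 Cost comparison: plan versus optimal

The following is our main technical lemma. We prove it in Section 6.

**Lemma 5.2** *A feasible plan exists for every choice of the levels and groups. The expected minimum charge of a feasible plan is at most $(1+O(\varepsilon))\,OPT$.*

### 5.3 Computing a plan

**Lemma 5.3** *In an $\alpha$-hierarchical network of doubling dimension at most $\delta$, a feasible plan of minimum charge can be computed in time $N^{K\alpha^\delta}$, where $K$ is bounded.*

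**Proof:** Only polynomially many heights are relevant. We take the lowest of them small enough that its cells are singletons.

We express feasibility by local constraints. Each cell sends an integer number of slots to its parent cell and to each site of the same height whose region contains it. We introduce a variable with values in $\{0,\dots,n|\Psi|\}$ for each of these numbers. There are two constraints at each site.

- Its cell sends no more slots than it receives from its children. At the lowest height, the cell $\{u\}$ receives $size(u)$ slots.
- Its requests minus its releases do not exceed the number of slots sent to it.

A plan is feasible iff these constraints can be satisfied.

We also regard the edit of each group as a variable. We place the variable of a group $G$ at the site $Q(c,r_G)$ for some $c$ in $G$, and every other variable at the site of the sending cell. By Lemma 4.4, there is a bounded $M$ with the following property. If a variable of height $i$ occurs in a constraint, then the height of the constraint is within $M$ of $i$. Moreover, the centers of the constraint and of all its variables are within distance $M2^i$ of the center of that variable.

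Let $C$ be a component of the graph joining nodes at distance at most $M2^h$. Let $\mathcal X(C,h)$ be the set of variables with center in $C$ and height at most $h$. Call a constraint *open* for $(C,h)$ iff it has variables both inside and outside $\mathcal X(C,h)$. All variables of an open constraint have their centers in $C$, so one of them has height greater than $h$. Hence the height of the constraint is within $M$ of $h$, and its center is within distance $M2^h$ of $C$.

We compute a table for each pair $(C,h)$. It is indexed by the contributions of $\mathcal X(C,h)$ to the open constraints. It stores the least charge of an assignment to $\mathcal X(C,h)$ that makes these contributions and satisfies every constraint lying wholly within $\mathcal X(C,h)$.

To compute this table, we merge one at a time the tables of the pairs $(C',h-1)$ with $C'\subseteq C$ and the variables of height $h$ with center in $C$. During the merging we track the partial sum of every constraint that is open for one of these pairs or involves one of these variables. At the end we check and forget the constraints that are not open for $(C,h)$.

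All tracked constraints have height within $M+1$ of $h$ and center within distance $M2^h$ of $C$. Since $C$ has diameter at most $\alpha M2^h$, their number is a bounded multiple of $\alpha^\delta$. Each partial sum takes polynomially many values. The time bound follows, and the table for $C=V$ and sufficiently large $h$ yields the plan. ■

### 5.4 The main theorem

Lemmas 5.1, 5.2, and 5.3 give our first scheme.

**Theorem 5.1** *For all $\delta$ and $\varepsilon>0$, there are a constant $K$ and a randomized algorithm that, on any $\alpha$-hierarchical network of doubling dimension at most $\delta$, returns in time $N^{K\alpha^{O(\delta)}}$ a feasible placement of expected cost at most $(1+\varepsilon)\,OPT$.* ■

We now show that a slight perturbation makes every doubling network hierarchical in this weak sense.

**Lemma 5.4** *Given $d$ of doubling dimension at most $\delta$, one can sample in polynomial time a metric $d'\ge d$ that has doubling dimension $O(\delta)$, is $(13\varepsilon^{-1}\log_2n)$-hierarchical, and satisfies $\mathbf E[d'(u,v)]\le(1+O(\varepsilon))\,d(u,v)$ for all $u$ and $v$.*

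**Proof:** For each integer $i$, let $P_i$ be the partition of Lemma 2.2 with $r=2^i$. Only polynomially many of these partitions can be nontrivial. For $u\ne v$, let $\mu(u,v)$ be the largest $2^i$ such that $P_i$ separates $u$ and $v$. Then $\mu$ is an ultrametric, and $d\le12\mu$.

The scales $2^i\le d(u,v)$ contribute at most $d(u,v)$ to $\mathbf E[\mu(u,v)]$. Each scale between $d(u,v)$ and $n\,d(u,v)$ contributes $O(d(u,v))$, and larger scales contribute nothing. Set $\eta=\varepsilon/\log_2n$ and $d'=d+\eta\mu$. The bound on the expectation follows.

Suppose that two nodes are joined by steps of $d'$-length at most $r$. Since $\mu$ is an ultrametric, their $\mu$-distance is at most $r/\eta$. Hence their $d'$-distance is at most $13r/\eta$.

Finally, a $d'$-ball of radius $2r$ has $d$-diameter at most $4r$ and $\mu$-diameter at most $2r/\eta$. Split it into sets of $d$-diameter at most $r/2$. Refine these sets by the two partitions $P_i$ with $r/(2\eta)<2^i\le2r/\eta$. By Lemma 2.2 there are $2^{O(\delta)}$ pieces, and each has $d'$-diameter at most $r$. ■

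We apply Theorem 5.1 to $d'$. The expected optimum under $d'$ is at most $(1+O(\varepsilon))\,OPT$, and no placement costs more under $d$ than under $d'$. This proves our main result.

**Theorem 5.2** *For all $\delta$ and $\varepsilon>0$, there are a constant $K$ and a randomized algorithm that, on any network of doubling dimension at most $\delta$, returns in time $N^{K(\log n)^{O(\delta)}}$ a feasible placement of expected cost at most $(1+\varepsilon)\,OPT$.* ■

## 6 Proof of the main technical lemma

Fix an optimal placement and one object, and let $S$ be the set of nodes that store this object. We choose edits for the object and match its requests using only its own releases and the slots that it occupies in $S$. We show that the expected charge is at most $(1+O(\varepsilon))\,cost(S)$. Lemma 5.2 then follows by summing over the objects.

Section 6.1 shows that few anchors are far from $S$. Section 6.2 decides at which level each copy of $S$ is requested. Section 6.3 defines the edits, and Section 6.4 bounds their charge.

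### 6.1 Empty anchors

An anchor $c$ is *empty* for a set $S'$ iff $d(c,S')>3\rho(c)$. Let $e(\lambda)$ be the number of anchors with parameter $\lambda$ that are empty for $S$.

**Lemma 6.1** *The sum of $\lambda e(\lambda)$ over all integer powers of two $\lambda$ is $O(cost(S))$.*

**Proof:** Let each empty anchor $c$ collect $w(v)\rho(c)$ from every node $v$ in $B(c,\rho(c))$. It collects at least $\lambda$. For each $\lambda$, a node $v$ pays at most one anchor $c$, and then $\rho(c)\le d(v,S)$.

Suppose that $v$ pays $c$, and that $s\le\rho(c)<2s$ for a power of two $s$. Then
$$B(c,\rho(c))\subseteq B(v,4s)\subseteq B(c,5\rho(c)).$$
By Lemma 4.1,
$$\lambda/(2s)\le w(B(v,4s))\le W(c)=O(\lambda/s).$$
Thus $v$ and $s$ determine $\lambda$ up to a factor of $O(1)$, and $v$ makes $O(1)$ payments for each $s$. Summing over $s\le d(v,S)$ shows that $v$ pays $O(w(v)d(v,S))$ in all. ■

### 6.2 The intermediate sets

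We define sets $S=S_L\supseteq S_{L-1}\supseteq\dots\supseteq S_0$ from the top down. Once $S_b$ is defined, we let $E_b$ be the set of anchors in $A_b$ that are empty for $S_b$, and we let $Y_b=S_b\cup E_b$. Note that $E_L=\emptyset$. By covering,
$$d(v,Y_b)\le1003\rho_b(v)\quad\text{for all }v.\tag{4}$$

Suppose that $S_{b+1}$ has been defined. Let $E'_b$ be the set of anchors in $A_b$ that are empty for $S_{b+1}$. The *target* $t(c)$ of an anchor $c$ in $E'_b$ is a nearest node of $Y_{b+1}$. Let $F_b$ be the set of targets that belong to $S_{b+1}$, and set
$$S_b=S_{b+1}-F_b.$$
Each $c$ in $E_b-E'_b$ has a node of $F_b$ within distance $3\rho(c)$, and we let $t(c)$ be such a node. Every anchor in $E_b$ now has a target in $F_b\cup E_{b+1}$. None of these definitions depends on the groups.

Define $Z=\sum_b\lambda_b|E_b|$. We bound all error terms in terms of $Z$.

**Lemma 6.2** $\mathbf E[Z]=O(\varepsilon^3\,cost(S))$.

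**Proof:** Let $u_b=|S-S_b|$. The balls $B(c,3\rho(c))$ of one level are disjoint, so removing a node from a set makes at most one more anchor of that level empty. Hence
$$|E_b|\le e(\lambda_b)+u_b,\qquad |F_b|\le|E'_b|\le e(\lambda_b)+u_{b+1}.$$
The second inequality gives $u_b\le e(\lambda_b)+2u_{b+1}$. Since $u_L=0$ and $\tau\ge4$, it follows that $\sum_b\lambda_bu_b\le2\sum_b\lambda_be(\lambda_b)$. Thus $Z\le3\sum_b\lambda_be(\lambda_b)$.

A given power of two is among the $\lambda_b$ with probability at most $1/k\le\varepsilon^3$. The claim follows from Lemma 6.1. ■

**Lemma 6.3** $\displaystyle\sum_b\sum_{c\in E_b}W(c)\,d(c,t(c))\le(1+O(\varepsilon))\,cost(S)+O(Z/\varepsilon).$

**Proof:** Fix $b<L$ and let $Y'=Y_{b+1}\cup E_b$. We pass from $Y_{b+1}$ to $Y'$, and then from $Y'$ to $Y_b$.

In the first step no distance increases. Let $c\in E'_b$, and let $D=d(c,t(c))=d(c,Y_{b+1})$. The distance of a node $v$ with $a_b(v)=c$ decreases by at least
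$$\max(0,\,D-2d(v,c))\ \ge\ D-2\min(D,d(v,c)).$$
By (2) and Lemma 4.1, these nodes together save at least $(1-O(\varepsilon))W(c)D-O(\lambda_b/\varepsilon)$. For $c$ in $E_b-E'_b$, Lemma 4.1 gives $W(c)d(c,t(c))=O(\lambda_b)$.

The second step removes only nodes of $F_b\cup E_{b+1}$. Suppose that it removes the node $x$ of $Y'$ nearest to $v$. By (4), $v$ is near $x$ at level $b$. The distance of $v$ increases by at most $d(x,Y_b)\le1003\rho_b(x)$. By Lemma 4.1, the cost increases by $O(\lambda_b)$ for each removed node.

Since $|F_b|\le|E_b|$, we conclude that
$$cost(Y_{b+1})-cost(Y_b)\ \ge\ (1-O(\varepsilon))\sum_{c\in E_b}W(c)\,d(c,t(c))-O\big(\lambda_b(|E_b|+|E_{b+1}|)/\varepsilon\big).$$
Sum over $b$, and use $Y_L=S$ and $cost(Y_0)\ge0$. ■

### 6.3 The edits

Fix a level $b<L$. The *users* of a node $x$ in $F_b$ are the anchors $c$ in $E_b$ with $t(c)=x$. By (4) and (1), every user satisfies
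$$d(c,x)\le1003\tau\rho(c),\qquad \rho_{b+1}(x)\le1004\tau\rho(c).\tag{5}$$
Call a user *small* iff $\rho(c)\le2\rho_{b+1}(x)$. If $x$ has a small user, we choose one as the *owner* of $x$, without reference to the groups.

In one case we prescribe the choice. Suppose that $p\in A_{b+1}-E_{b+1}$ and that $c=\pi(p)$ belongs to $E_b$. Let $x=t(c)$. Since $d(p,S_{b+1})\le3\rho(p)$ and $d(p,c)\le2\rho(p)$, we have $d(c,x)\le5\rho(p)$, and so
$$d(p,x)\le7\rho(p).\tag{6}$$
By separation, $x$ is not in $E_{b+1}$, so it is in $F_b$. Also $p=a_{b+1}(x)$, so $x$ determines $p$. By Lemma 4.2 and (2),
$$\rho(c)\le\rho(p)/1000\le2\rho_{b+1}(x).$$
Thus $c$ is a small user of $x$, and we make it the owner.

The edit of a group $G$ of level $b$ releases the anchors in $G\cap E_b$. It makes two kinds of requests.

1. It requests $H(p)$ for every $p$ in $E_{b+1}$ with $\pi(p)\in G$.
2. It requests $Q(x,r_G)$ for every $x$ in $F_b$ whose owner is in $G$.

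There are at most $2|G|$ requests. By (5), they are all candidate sites.

Suppose that $\pi(p)$ is released. If $p\in E_{b+1}$, then $H(p)$ is requested. Otherwise $Q(x,r_G)$ is requested for $x=t(\pi(p))$. Since $r_G\le\rho(p)/1000$, (6) and Lemma 2.1 give
$$Q(x,r_G)\subseteq B(p,8\rho(p))\subseteq H(p).$$
Hence we have defined a valid edit.

We match the requests as follows.

- A request $H(p)$ of the first kind is matched to the release of $H(p)$ at level $b+1$. This release exists because $p\in E_{b+1}$ and $E_L=\emptyset$.
- A request $Q(x,r_G)$ of the second kind is matched to the slot of the object at $x$.
- The initial request of an anchor $c$ in $E_0$ is matched to the release of $H(c)$.
- Every other anchor $c$ of level 0 belongs to $S_0$, and its initial request is matched to the slot of the object at $c$.

The sets $S_0,F_0,\dots,F_{L-1}$ are disjoint subsets of $S$, so no slot is used twice. The plan is therefore feasible.

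### 6.4 The charge

It remains to bound the *excess* $W(c)\big(D(c)-d(c,t(c))\big)$ of each anchor $c$ in $E_b$. By covering and (3), every ball $B(x,1180\rho_{b+1}(x))$ contains the home of an anchor in $A_{b+1}$. Hence, in all cases,
$$D(c)\le d(c,t(c))+1180\rho_{b+1}(t(c)).\tag{7}$$

**Case 1:** $t(c)=p\in E_{b+1}$. If $a_b(v)=c$, then (2), (4), and (1) give
$$d(v,p)\le1000\rho_b(v)+1003\cdot1001\rho_{b+1}(v).$$
So $v$ is near $p$ at level $b+1$. By Lemma 4.1, the anchors of $E_b$ with target $p$ have total weight $O(\lambda_{b+1}/\rho(p))$. By (7), their total excess is $O(\lambda_{b+1})$.

**Case 2:** $c$ is a user of $x\in F_b$ and is not small. By (7), the excess is $O(W(c)\rho(c))=O(\lambda_b)$.

**Case 3:** $c$ is a small user of $x\in F_b$. If $c$ and the owner of $x$ lie in the same group $G$, then $D(c)\le d(c,x)+18r_G$, and the excess is $O(\lambda_b)$. Otherwise, by (7) and (5), the excess is $O(\tau\lambda_b)$.

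By (5), the radii of the small users of $x$ lie between $\rho_{b+1}(x)/(1004\tau)$ and $2\rho_{b+1}(x)$. Their distances from $c$ are $O(\tau^2\rho(c))$. Since $\tau$ is large, Lemma 4.3 shows that $c$ is separated from the owner with probability $O(1/\tau)$. Thus the expected excess is $O(\lambda_b)$.

**Proof of Lemma 5.2:** Fix the levels. By the three cases, the expected total excess over the choice of the groups is $O(Z)$. The terms $\lambda_b/\varepsilon^2$ in the charges add up to $Z/\varepsilon^2$. By Lemma 6.3, the expected charge for the object is at most
$$(1+O(\varepsilon))\,cost(S)+O(Z/\varepsilon^2).$$
Now average over the choice of the levels. By Lemma 6.2, the last term contributes $O(\varepsilon\,cost(S))$. ■

## 7 A polynomial-time algorithm with slightly larger caches

The reduction takes polynomial time in every doubling metric; only the dynamic program does not. In this section we replace the dynamic program by linear programming. The rounding leaves each region short of a bounded number of slots. The following lemma spreads this shortage over the nodes.

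**Lemma 7.1** *One can assign to each distinct region a node that it contains, so that every node is assigned $O(1)$ regions.*

**Proof:** We first show that, for any $s>0$, only $O(1)$ distinct regions with diameter in $[s,2s)$ meet a given ball of radius $s$. By Lemma 2.1, such a region comes from a site of height $i$ with $14\cdot2^i\ge s$. Only $O(1)$ sites with $2^i\le2s$ qualify. If $2^i>2s$, then Lemma 2.1 shows that the region is at distance more than $4s$ from every node outside it. Two such regions are either equal or more than $4s$ apart, so there are again $O(1)$ of them.

By Hall's theorem, it suffices to show that a family of distinct regions with union $U$ has $O(|U|)$ members. At most $|U|$ of them are singletons.

Order $U$ by farthest-first traversal, and let $r(u)$ be the distance from $u$ to the earlier nodes. For every $s$, each node of $U$ is within distance $s/4$ of a node $u$ with $r(u)>s/4$. Consider a region with diameter in $[s,2s)$, where $s$ is a power of two. The two ends of a diameter yield two distinct such nodes. The later of them has $s/4<r(u)<3s$, and we charge the region to it. Each node is charged for $O(1)$ values of $s$, and $O(1)$ times for each value. ■

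**Theorem 7.1** *For all $\delta$ and $\varepsilon>0$, there are a constant $K$ and a randomized polynomial-time algorithm that, on any network of doubling dimension at most $\delta$, returns a placement that stores at most $size(u)+K$ copies at each node $u$ and has expected cost at most $(1+\varepsilon)\,OPT$. Here $OPT$ refers to the original sizes.*

**Proof:** Form a linear program with a nonnegative variable for each edit, where the variables of each group sum to 1. Add a nonnegative variable $y(u,Q)$ for each distinct region $Q$ and each node $u$ in $Q$. There are two kinds of inequalities.

- For each region $Q$, its requests minus its releases are at most $\sum_uy(u,Q)$.
- For each node $u$, we have $\sum_Qy(u,Q)\le size(u)$.

We minimize the charge. By Lemma 5.2, the expected optimal value is at most $(1+O(\varepsilon))\,OPT$.

Take an optimal solution. Replace each $y(u,Q)$ by its integer part plus a new two-variable group that chooses between 0 and 1. By Lemma 4.4, there is a bounded $M$ such that every variable occurs in at most $M$ inequalities, with coefficients of absolute value at most $M$.

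We repeatedly find an optimal vertex and fix its integral variables. Suppose that $f>0$ fractional variables remain. They belong to at most $f/2$ groups. Since we are at a vertex, at least $f/2$ of the remaining inequalities involve them. One of these inequalities involves at most $2M$ fractional variables, and we discard it.

This process ends with a plan whose charge is at most the value of the linear program. Each inequality is violated by at most $2M^2$.

Add $2M^2$ slots to every node. For every distinct region, add $2M^2$ more slots to the node given by Lemma 7.1. Each node gains a bounded number of slots. Every request can now be matched to a slot in its region or to a release with the same region, and Lemma 5.1 completes the proof. ■
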